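# A Short Proof That Modular Market Scoring Rules Are Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanson showed that, with three or more events, a market scoring rule must be logarithmic if bets between two events never move the prices of other events. We give a short proof for differentiable proper rules at positive prices. A dimension count shows that each event's score depends only on that event's probability, and a classical separation of variables then yields the logarithm. The proof needs no second derivatives and no market maker price function. A separate short argument covers differentiable, cash-invariant market makers with positive prices that are not assumed to come from a scoring rule.

## Introduction

The logarithmic scoring rule (Good, 1952) has one reputation among forecasters and another among market designers. To forecasters, it is the rule whose payment depends only on the probability given to the event that occurs. With three or more events, no other strictly proper rule has this feature (McCarthy, 1956; Shuford, Albert, & Massengill, 1966; Savage, 1971). To designers, it is the modular rule, under which a bet on $A$ given $B$ leaves the price of $B$ alone. Such modularity has been used to build fast market makers (Dudík, Wang, Pennock, & Rothschild, 2021). The main theorem of Hanson (2002, Theorem 2) says that, with three or more events and positive prices, no other smooth proper rule is modular.

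Hanson mentions the older uniqueness result, but proves his own by another route. He passes from the scoring rule to a market maker, whose prices are a function of its inventory. Two families of auxiliary functions lead him to a system of partial differential equations with an unknown coefficient. He then differentiates again, and uses the equality of mixed partials twice, to show that this coefficient is constant. Finally he appeals to the facts that the system characterizes the exponential market maker, and that this market maker corresponds to the logarithmic rule.

We know of no other earlier proof of this theorem. The nearest result is due to Schlegel, Kwaśnicki, and Mamageishvili (2022). They characterize the same market maker without differentiability, but from a different main axiom: the terms of trade among some assets must not depend on the inventories of the others.

The observation of this paper is that the designers' property implies the forecasters' property by a dimension count. Suppose, for example, that tomorrow will be rainy, snowy, or dry. A report then has two degrees of freedom, so there is always some direction in which to change it that puts no money on a dry day. If the rule is modular, that change leaves the price of a dry day alone, and so can only be a shift between rain and snow. Shifts between rain and snow therefore never affect the score for a dry day. That score depends only on the chance of a dry day.

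With general notation, this is the first half of our proof. The second half is the classical argument for the older result, which takes a few lines and is given in full. The only differential equation to solve is $uf'(u)=b$.

The next two sections set up scoring rules and their markets. The theorems follow, and the Appendix proves them without relying on any cited result.

## Scoring Rules

Exactly one of $I$ events will occur. A *report* is a vector $\vec p$ in

$$\Delta=\Big\{\vec p\in\mathbb R^I : p_i>0 \text{ for all } i,\ \sum_i p_i=1\Big\}.$$

A *scoring rule* pays $s_i(\vec p)\in\mathbb R$ for this report if event $i$ occurs. It is *proper* if, for every belief $\vec p\in\Delta$, the expected payment $\sum_i p_i s_i(\vec r)$ is maximized over $\vec r\in\Delta$ at $\vec r=\vec p$. We do not require the maximizer to be unique. We take each $s_i$ to be differentiable on $\Delta$.[^1]

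A rule is *logarithmic* if, for constants $a_i$ and $b>0$,

$$s_i(\vec p)=a_i+b\log p_i \quad\text{on }\Delta. \tag{1}$$

[^1]: Neither positivity nor differentiability adds to Hanson's assumptions. He divides by prices, and he differentiates both scores and prices twice.

## Market Scoring Rules

In a market scoring rule, the latest report serves as the vector of prices. A trader who replaces $\vec p$ by $\vec p\,'$ receives $s_i(\vec p\,')-s_i(\vec p)$ in event $i$.

Call a vector $\vec q$ with $\sum_i q_i=0$ a *move*. For example, if $\vec 1_j$ is the $j$th unit vector, the move $\vec 1_j-\vec 1_k$ shifts probability from $k$ to $j$. A trader who makes the move $\vec q$ at $\vec p$ acquires the infinitesimal *bet* $\vec y$, where

$$y_i=\frac{d}{dt}\,s_i(\vec p+t\vec q\,)\Big|_{t=0}.$$

The bet is linear in the move. For a proper rule, $\sum_i p_i s_i(\vec p+t\vec q\,)$ peaks at $t=0$, so the bet is *fair*:

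$$\sum_i p_i y_i=0. \tag{2}$$

Hanson also describes the market by a *market maker*, a differentiable function giving prices $\vec m(\vec x)$ for each inventory $\vec x\in\mathbb R^I$. It is *cash-invariant*, meaning that adding the same amount to every $x_i$ changes no price, and it represents the rule $\vec s$ when $\vec m(-\vec s(\vec p))=\vec p$. Differentiating this identity gives $q_i=-\sum_j y_j\nabla_j m_i$, where $\nabla_j=\partial/\partial x_j$. Thus the move $\vec q$ is exactly the market maker's price response to giving up the fair bet $\vec y$, and any restriction on those responses applies to moves and bets as defined above.

## Modularity of Market Scoring Rules

Let $A$, $B$, $C$ be sets of events. Write $\bar A$ for a complement, $AB$ for an intersection, and $\mathcal A,\mathcal B,\mathcal C$ for the binary variables indicating $A,B,C$. A *bet on $A$ given $B$* is a trade whose payoff is constant on $AB$, constant on $\bar AB$, and zero on $\bar B$. Infinitesimal bets with this pattern integrate to finite trades with the same pattern.

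The easy direction of Hanson's result is that logarithmic rules are modular.

**Theorem 1** (Hanson) *Under a logarithmic rule, a bet on $A$ given $B$ does not change $p(B)$, nor $p(C|AB)$, $p(C|\bar AB)$, or $p(C|\bar B)$ for any $C$, whenever these are defined. It also preserves independence of $\mathcal A$ and $\mathcal C$ given $\mathcal B$, and of $\mathcal B$ and $\mathcal C$ given $\mathcal A$.*

The main theorem is the converse. It needs only the case $A=\{j\}$, $B=\{j,k\}$. Call a rule *local* if, at every $\vec p\in\Delta$ and for all $j\ne k$, each move $\vec q$ and its bet $\vec y$ satisfy

$$y_i=0 \text{ for all } i\notin\{j,k\}\quad\Longrightarrow\quad q_i=0 \text{ for all } i\notin\{j,k\}. \tag{3}$$

**Theorem 2** (Hanson) *If $I\ge3$, every differentiable proper scoring rule on $\Delta$ that is local is logarithmic.*

No symmetry among the events is assumed. The bound on $I$ is needed, since condition 3 is empty when $I=2$.

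Hanson states this theorem for market scoring rules, but his argument uses only properties of the market maker. It therefore also applies to a price function that is not known to represent any scoring rule. That variant has a short first-derivative proof too. We include it so that nothing in his argument is lost; the proof of Theorem 2 does not use it.

**Theorem 3** *Let $I\ge3$, and let $\vec m:\mathbb R^I\to\Delta$ be differentiable and cash-invariant. Suppose that condition 3 holds at every $\vec x$, for all $j\neq k$ and all $\vec y$ with $\sum_i m_iy_i=0$, where now $q_i=\sum_l y_l\nabla_l m_i$. Then there are constants $c_i$ and $\mu$ with*

$$m_i(\vec x)=\frac{\exp(c_i+\mu x_i)}{\sum_l\exp(c_l+\mu x_l)}. \tag{4}$$

*If also $\nabla_i m_i<0$, as Hanson requires, then $\vec m$ represents a logarithmic rule with $b=-1/\mu$.*

## Conclusion

Modularity says that a trader who stakes money on only two events moves only their prices. A dimension count reverses this: a trader who moves only two prices stakes money on only those events. For differentiable proper rules on three or more events, at positive prices, Hanson's uniqueness theorem is thus one step of linear algebra away from the classical uniqueness of the logarithmic score.

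## Appendix

### Proof of Theorem 1

This is Hanson's rescaling argument, slightly shortened. By equation 1, a trade from $\vec p$ to $\vec p\,'$ pays $b\log(p_i'/p_i)$ in event $i$. For a bet on $A$ given $B$, the ratio $p_i'/p_i$ is therefore constant on $AB$, constant on $\bar AB$, and equal to one on $\bar B$. So $p(B)=1-p(\bar B)$ is unchanged. So is $p(C|D)$ for every nonempty $D$ inside one of these three sets, because the ratio cancels.

Each of the two independence relations is a set of equalities among the numbers $p(C|D)$, with $D$ ranging over the nonempty sets among $AB,\bar AB,A\bar B,\bar A\bar B$. None of these numbers changes. QED.

### Proof of Theorem 2

*Each score depends only on its own probability.* Fix $\vec p$ and $j\ne k$. Moves form a space of dimension $I-1$, so some nonzero move satisfies the $I-2$ linear equations $y_i=0$, $i\notin\{j,k\}$. By locality, that move is a multiple of $\vec 1_j-\vec 1_k$. Hence, at every report, $s_i$ has derivative zero along $\vec 1_j-\vec 1_k$ whenever $i\notin\{j,k\}$. For a given $i$, these directions span all moves that hold $p_i$ fixed, so $s_i$ is constant on each convex set $\{\vec p\in\Delta:p_i=u\}$. Thus $s_i(\vec p)=f_i(p_i)$, where $f_i$ is differentiable on $(0,1)$ because it is $s_i$ along a line segment.

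*That dependence is logarithmic.*[^2] For the move $\vec 1_j-\vec 1_k$, equation 2 now reads

$$p_jf_j'(p_j)=p_kf_k'(p_k).$$

This holds for all positive $p_j,p_k$ with $p_j+p_k<1$, since the other events can take the remaining probability. Given any events $i,j$, equal or not, and any $u,v\in(0,1)$, choose $k\notin\{i,j\}$ and $0<w<\min(1-u,1-v)$. Then

$$uf_i'(u)=wf_k'(w)=vf_j'(v).$$

So $uf_i'(u)$ is one constant $b$ for all $i$ and $u$, and $f_i(u)=a_i+b\log u$.

Finally, $b=0$ would make every bet zero, contrary to locality, and $b<0$ would make the expected payment unbounded above, contrary to properness. QED.

[^2]: This half is the classical argument. McCarthy (1956) credits the result to Gleason; see also Shuford, Albert, and Massengill (1966) and Savage (1971). Dawid, Lauritzen, and Parry (2012, Lemma 5.1) use a spare event in the same way in a more general setting.

### Proof of Theorem 3

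Fix $\vec x$. The trade $\vec z_{jk}=\vec 1_j/m_j-\vec 1_k/m_k$ is fair, and prices sum to one, so by condition 3 its price response is $\mu_{jk}(\vec 1_j-\vec 1_k)$ for some number $\mu_{jk}=\mu_{kj}$. For distinct $j,k,l$ we have $\vec z_{jk}+\vec z_{kl}=\vec z_{jl}$, and comparing the responses of price $j$ gives $\mu_{jk}=\mu_{jl}$. So all these numbers share one value $\mu(\vec x)$, and each of these trades satisfies $q_i/m_i=\mu y_i$ for every $i$. It follows that for every pair $j\ne k$,

$$d\log(m_j/m_k)=\mu\,(dx_j-dx_k) \tag{5}$$

along each of these trades. Both sides vanish along the cash direction $(1,\dots,1)$, which together with these trades spans $\mathbb R^I$. So equation 5, a form of Hanson's equation 8, holds in all directions.

Given $i$, choose distinct $j,k\ne i$. By equation 5, $\log(m_j/m_k)$ does not depend on $x_i$. Then neither does its partial derivative in $x_j$, which is $\mu$. As $i$ was arbitrary, $\mu$ is constant. Integrating equation 5 and normalizing gives equation 4.

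Since $\nabla_i m_i=\mu m_i(1-m_i)$, the sign condition makes $\mu<0$. The rule in equation 1 with $b=-1/\mu$ and $a_i=-bc_i$ then satisfies $\vec m(-\vec s(\vec p))=\vec p$. QED.
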